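# A sharp horizon bound for the minimum variance constrained estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Chowdhary and Mehta proved that their constrained moving horizon estimator is stable when the horizon $N$ is at least the observability index $n$. We show that, for positive definite covariances, the exact worst-case threshold is $N=n-1$. The lower bound holds plant by plant. Take any observable single-output plant with an invertible system matrix having at least four distinct positive eigenvalues, any noise covariances, almost any prior covariance, and any $N\le n-2$. Then some choice of coordinates and invariant polyhedral constraint makes the estimator diverge exponentially. For every $n\ge2$ we also give a nilpotent plant, with bounded noise and a correct model, on which the estimator with $N=n-2$ diverges almost surely. A second example, with one sign constraint, is stable for all covariances exactly when $N+1$ does not divide $n-1$.

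## 1. Introduction

The horizon of a moving horizon estimator fixes the size of the optimization problem solved at each sample. One therefore wants the shortest horizon that is safe. Stability theorems usually give a sufficient length and leave open whether it is needed.

The known sufficient lengths depend on the estimator. Rao, Rawlings and Lee [2] analyze the constrained minimum energy estimator with windows long enough to observe the state. Schiller et al. [3] obtain robust stability from a horizon condition involving a detectability rate. Proximity estimators, suitably designed, are stable for every positive horizon [4].

Mishra, Chowdhary and Mehta [1] introduced a constrained moving horizon estimator (CMHE) based on minimum variance duality. It optimizes the filter weights subject to a constraint on the estimate, and it uses the resulting covariance as the prior of a later window. Their Theorem 2 proves stability for $N\ge n$. Without constraints, CMHE equals the Kalman filter (KF) for every $N\ge0$, so one might expect the horizon condition to be removable. To our knowledge, no lower bound on the horizon has been published.

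We show that the condition can be lowered by one and no further. The contributions are the following.

- Theorem 1 gives the upper bound: CMHE is robustly exponentially stable for $N\ge n-1$.
- Theorem 2 is the matching lower bound. It covers every plant that satisfies a spectral assumption, all positive definite noise covariances, and almost every prior covariance. The constraint and the coordinates are chosen in terms of these data and the horizon.
- Theorem 3 shows almost sure exponential divergence at $N=n-2$ in a correctly specified stochastic model with a nilpotent plant.
- Theorem 4 treats a single linear constraint. The horizon $N=1$ then suffices under a condition on transmission zeros, but a longer horizon can destroy stability.

Several ingredients come from earlier work. Gupta and Hauser [5, §3.2] showed that, for one step and equality constraints, restricting the Kalman gain amounts to a Euclidean projection; see also [6]. Lemma 1 extends their calculation to windows and convex sets. Gains that annihilate prescribed directions come from unknown-input estimation [7, 8]. It is also well known that projection in the metric of a Lyapunov function preserves stability [4, 9]. CMHE projects in a fixed metric, but it enlarges its covariance after each projection, so a lower bound has to control a data-dependent Riccati recursion. We do this by making the estimator track a fictitious trajectory that has zero output and jumps once per window.

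The problem is stated in §2 and the estimator is analyzed in §3. The theorems appear in §4, two explicit examples in §5, and conclusions in §6. Proofs are collected in two appendices.

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $x^i$ for an entry of $x$. For $\Sigma\succ0$, let $V(x,\Sigma)=x^\top\Sigma^{-1}x$. The matrix $O_j$ stacks $C,CA,\dots,CA^{j-1}$. The observability index $n$ is the least $j$ for which $O_j$ is injective.

## 2. Problem statement

The plant is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\qquad x_t\in\mathcal X\subseteq\mathbb R^d,\quad y_t\in\mathbb R^q .$$
The estimator uses noise covariances $Q,R$ and a prior $(\hat x_0^-,\Sigma_0^-)$. The following is in force throughout.

**Assumption 1.** The pair $(A,C)$ is observable and $Q,R,\Sigma_0^-\succ0$. The set $\mathcal X$ is closed, convex and invariant ($A\mathcal X\subseteq\mathcal X$), and $\hat x_0^-\in\mathcal X$.

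Fix $N\ge0$. A full window holds $m=N+1$ measurements. At time $t$, put $s=\max\{0,t-N\}$, stack $y_s,\dots,y_t$ into $Y_t$, and let $\nu_t=Y_t-O_{t-s+1}\hat x_s^-$. For a fixed gain $L$, let $\Sigma_t(L)$ be the error covariance of $A^{t-s}\hat x_s^-+L\nu_t$ under the prior $(\hat x_s^-,\Sigma_s^-)$ and independent noises. CMHE solves
$$\min_L\ \operatorname{tr}\big(M\Sigma_t(L)\big)\quad\text{subject to}\quad A^{t-s}\hat x_s^-+L\nu_t\in\mathcal X. \tag{1}$$
The optimal estimate and covariance are $\hat x_t$ and $\Sigma_t$. They define the priors
$$\hat x_{t+1}^-=A\hat x_t,\qquad \Sigma_{t+1}^-=A\Sigma_tA^\top+Q .$$

For $M=I$ this is the CMHE of [1]. Its dual controls form the gain $L=-[\alpha_{t-s}^\top\ \cdots\ \alpha_0^\top]$, and the costs agree by [1, Lemma 1]. A general *weight* $M\succ0$ gives the same algorithm written in the coordinates $M^{1/2}x$. Every example below is thus an instance of the estimator in [1].

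**Definition 1.** (a) As in [1, 2], CMHE is a *stable observer* if, without noise, for every $\varepsilon>0$ there are $\delta>0$ and $T$ such that $|\hat x_0^--x_0|\le\delta$ implies $|\hat x_t-x_t|\le\varepsilon$ for $t\ge T$.

(b) It is *robustly exponentially stable* (compare [3]) if there are $c>0$ and $\mu\in(0,1)$ such that, along every trajectory in $\mathcal X$ and with $w_{-1}=0$,
$$|\hat x_t-x_t|\le c\mu^t|\hat x_0^--x_0|+c\sum_{i=0}^t\mu^{t-i}\big(|w_{i-1}|+|\varsigma_i|\big).$$

(c) For a cone $\mathcal X$, it *diverges at rate* $\zeta>1$ if there are $u\in\mathcal X$ and $c>0$ with the following property. When $x_t\equiv0$, $y_t\equiv0$ and $\hat x_0^-=\delta u$, we have $|\hat x_{N+km}|\ge c\delta\zeta^k$ for all $\delta>0$ and $k\ge0$.

Property (b) implies (a) and a bounded mean squared error. Property (c) rules out (a).

## 3. Structure of the estimator

### 3.1 Closed form

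Let $K_t$ be the unconstrained minimizer in (1). Its estimate and covariance, $\bar x_t$ and $\bar\Sigma_t\succ0$, are the output of a KF run over the window from $(\hat x_s^-,\Sigma_s^-)$. Let $S_t\succ0$ be the model covariance of $\nu_t$, and put $\rho_t=V(\nu_t,S_t)$. Let $\Pi$ be the projection onto $\mathcal X$ in the norm $|\cdot|_M$.

**Lemma 1.** With $\Delta_t=\Pi(\bar x_t)-\bar x_t$,
$$\hat x_t=\bar x_t+\Delta_t,\qquad \Sigma_t=\bar\Sigma_t+\Delta_t\Delta_t^\top/\rho_t .$$
If $\rho_t=0$, then $\Delta_t=0$ and the last term is read as zero.

Suppose $\mathcal X$ is a cone and $y\equiv0$. By Lemma 1, scaling $\hat x_0^-$ by $\delta>0$ scales all estimates and changes no covariance. It therefore suffices to check Definition 1(c) for $\delta=1$.

Put $F=A^m$ and $H=O_mA$. For $t\ge m$, write $x_t=Fx_{t-m}+\omega_x$ and $Y_t=Hx_{t-m}+\omega_y$, where $\omega_x,\omega_y$ collect the noises. Then
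$$\Sigma_t(L)=Z\Sigma_{t-m}Z^\top+W(L),\qquad Z=F-LH,\qquad W(L)=\operatorname{cov}(\omega_x-L\omega_y).$$
We call such a $Z$ *admissible*. Equivalently, $Z$ agrees with $F$ on $\ker H$. Since $\bar\Sigma_t\preceq\Sigma_t(L)$, Lemma 1 gives
$$Z\Delta_{t-m}=0\quad\Longrightarrow\quad\bar\Sigma_t\preceq Z\bar\Sigma_{t-m}Z^\top+W(L). \tag{2}$$

### 3.2 Comparison trajectories

**Lemma 2.** For any vectors $\xi_s,\dots,\xi_t$,
$$V(\bar x_t-\xi_t,\bar\Sigma_t)+\rho_t\le V(\hat x_s^--\xi_s,\Sigma_s^-)+\sum_{i=s}^{t-1}V(\xi_{i+1}-A\xi_i,Q)+\sum_{i=s}^tV(y_i-C\xi_i,R). \tag{3}$$
For any vector $z$ and scalar $\gamma$,
$$V\big(A(z+\gamma\Delta_t),\Sigma_{t+1}^-\big)\le V(z,\bar\Sigma_t)+\gamma^2\rho_t. \tag{4}$$

The term $\rho_t$ gained in (3) pays for the term lost in (4) whenever $|\gamma|\le1$. The true trajectory has $\gamma=1$. The same accounting applies to a trajectory that jumps along $\Delta_t$ by at most $2\Delta_t$, even if it is unbounded.

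**Lemma 3.** Let $y\equiv0$, $v\in\ker H$ and $\zeta>1$. Put
$$b=Fv,\qquad a=\zeta v-b,\qquad t_k=N+km,\qquad G=V(\hat x_0^--Av,\Sigma_0^-).$$
Let $Z=F-LH$ satisfy $Za=0$, and define $\Gamma_0=\bar\Sigma_N$ and $\Gamma_{k+1}=Z\Gamma_kZ^\top+W(L)$. Write $\bar x_{t_k}=\zeta^k(b+r_k)$. If
$$\Delta_{t_i}=\theta_i\zeta^ia\quad\text{with}\quad\theta_i\ge\tfrac12 \tag{5}$$
for all $0\le i<k$, then $r_kr_k^\top\preceq G\zeta^{-2k}\Gamma_k$.

## 4. Main results

Consider two conditions.

- **(C1)** Some admissible Schur stable $Z$ satisfies $Z(\Pi(x)-x)=0$ for all $x$.
- **(C2)** $A^\top MA\prec M$.

**Theorem 1.** Under (C1) or (C2), CMHE is robustly exponentially stable. In particular, this holds for every $M$ and $\mathcal X$ when $N\ge n-1$.

The lower bound applies to the following plants.

**Assumption 2.** The matrix $A$ is invertible, and one of the following holds:

- (a) $q=1$ and $A$ has at least four distinct positive eigenvalues;
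- (b) $n\ge4$ and $A$ is diagonalizable with positive eigenvalues.

**Theorem 2.** Let $(A,C)$ satisfy Assumption 2, let $0\le N\le n-2$, and let $Q,R\succ0$. For Lebesgue almost every $\Sigma_0^-\succ0$ and every sufficiently large $\zeta$, there are a weight $M$ and an invariant polyhedral cone $\mathcal X$ for which CMHE diverges at rate $\zeta$.

Together, the two theorems determine the threshold for each such plant.

**Corollary 1.** Under Assumption 2, for all $Q,R\succ0$ and almost every $\Sigma_0^-$, CMHE is a stable observer for every weight and every invariant polyhedral cone if and only if $N\ge n-1$.

**Remark 1.** Assumption 2 allows Schur stable plants. For those, (C2) holds in suitable coordinates and then every horizon is safe, so the choice of $M$ cannot be removed from Theorem 2. Some spectral assumption is also needed. If $A$ is twice the planar rotation by $\pi/2$ and $C=[1\ \ 0]$, then $n=2$. The only nonempty invariant convex sets are $\{0\}$ and $\mathbb R^2$, and $N=0$ is stable on both.

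In Theorem 2 the true state rests on the boundary of $\mathcal X$. In the next theorem it stays in the interior, and the estimator knows the true means and covariances.

**Theorem 3.** For every $n\ge2$ and $\lambda>1$ there is a multi-output model with observability index $n$, nilpotent $A$, an invariant polyhedron $\mathcal X$ and a weight $M$ such that:

1. the initial state and the i.i.d. zero-mean noises are bounded and independent, with the means and covariances used by CMHE;
2. $x_t$ stays in a fixed compact subset of the interior of $\mathcal X$;
3. for $N=n-2$, $\lambda^{-t}|\hat x_t-x_t|\to\infty$ almost surely, and $\lambda^{-2t}\,\mathbb E|\hat x_t-x_t|^2\to\infty$.

By Theorem 1, the error on the same model is uniformly bounded for $N=n-1$.

With a single constraint, short horizons can be studied through the zeros of a transfer function.

**Theorem 4.** Let $q=1$ and $M=I$.

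(i) Let $\mathcal X=\{x:a^\top x\in\mathcal I\}$ for a closed interval $\mathcal I$, and suppose $CAa\ne0$. Put $p(z)=CA\operatorname{adj}(zI-A)\,a$. If $p$ has no factor $z^{N+1}-\zeta$ with $\zeta\in\mathbb C$ and $|\zeta|\ge1$, then CMHE is robustly exponentially stable.

(ii) For every $n\ge2$ there is an unstable plant with $d=n$ and $\mathcal X=\{x:x^1\ge0\}$ that has the following properties.

- If $N+1$ does not divide $n-1$, CMHE is robustly exponentially stable for all $Q,R,\Sigma_0^-$.
- If $N+1$ divides $n-1$, then for all $Q,R$ there is a $\Sigma_0^-$ for which CMHE diverges at rate $2^{(N+1)/(n-1)}$.

In the setting of (i), the horizon $N=1$ suffices in any dimension unless $p$ has two roots $\pm z$ with $|z|\ge1$.

## 5. Explicit examples

**Example 1 (a delay line, for Theorem 3).** Let $m=n-1$ and $d=2m+1$. The state has cells $x^0,\dots,x^{2m}$, with $(Ax)^0=0$ and $(Ax)^i=x^{i-1}$. Sensors read the cells $0,m+1,\dots,2m$. Cell 1 needs $m$ shifts to reach a sensor, so the observability index is $n$. Choose $\beta\ge5$ with $\beta-2>\lambda^m$, and put
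$$B=d+1,\qquad D=(8\beta+4)B,\qquad h=8\beta^3B,\qquad\sigma^2=1/(4\beta^2h).$$
With $f(x)=x^0-\beta x^m+\beta^2x^{2m}$, define
$$\mathcal X=\{x:f(A^jx)\ge-h,\ 0\le j\le2m\},\qquad|x|_M^2=f(x)^2+\sum_{i\ge1}(x^i)^2 .$$

All random entries are independent. Those of $x_0$ and $w_t$ are uniform on $\{\pm1\}$. The noise of the sensor at cell $2m$ equals each of $\pm D$ with probability $\sigma^2/(2D^2)$ and is zero otherwise. The other sensor noises are uniform on $\{\pm\sigma\}$. Thus $\hat x_0^-=0$, $\Sigma_0^-=Q=I$ and $R=\sigma^2I$.

An outlier can make the projection raise the estimate of cell 0. This error passes no sensor during the next window. On reaching cell $m$, a large enough error forces a new correction about $\beta$ times its size.

**Example 2 (a ring, for Theorem 4(ii)).** Let
$$(Ax)^1=3x^1,\qquad(Ax)^2=x^1+x^n,\qquad(Ax)^i=x^{i-1}\ \ (3\le i\le n),\qquad Cx=2x^1-3x^2,$$
with $\mathcal X=\{x:x^1\ge0\}$. For $n=13$, the horizons that can diverge are exactly $N=0,1,2,3,5,11$. So $N=4$ is stable for all covariances, while $N=5$ and $N=11$ are not.

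## 6. Conclusions and directions for future research

The exact worst-case horizon for CMHE is $n-1$, both as an observer and in mean square. For the plants of Assumption 2, the observer threshold is exact plant by plant. Below the threshold, stability need not be monotone in $N$.

Two questions remain. The weight constructed in Theorem 2 may be badly conditioned, and the threshold under a bound on its condition number is unknown. Also, Theorem 4(i) is exact on Example 2, but we have no necessary and sufficient condition for a general half-space.

## Appendix A. Proofs of §3

The number $V(z,\Sigma)$ is the least $c$ with $zz^\top\preceq c\Sigma$. Hence, for $U,\Sigma\succ0$,
$$TUT^\top\preceq\Sigma\quad\Longrightarrow\quad V(Tu,\Sigma)\le V(u,U). \tag{6}$$

**Proof of Lemma 1.** Put $J=L-K_t$. Completing the square gives $\Sigma_t(L)=\bar\Sigma_t+JS_tJ^\top$, and the estimate is $\bar x_t+J\nu_t$. If $\nu_t=0$, this estimate equals $A^{t-s}\hat x_s^-\in\mathcal X$, and the optimum is $J=0$.

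Otherwise let $\Delta=J\nu_t$. From $\nu_t\nu_t^\top\preceq\rho_tS_t$ we get $JS_tJ^\top\succeq\Delta\Delta^\top/\rho_t$. For any prescribed $\Delta$, equality is attained by $J=\Delta\nu_t^\top S_t^{-1}/\rho_t$. Since $M\succ0$, an optimizer attains equality and minimizes $|\Delta|_M$ subject to $\bar x_t+\Delta\in\mathcal X$. ∎

**Proof of Lemma 2.** Stack the residuals on the right of (3) into $u$, and let $U$ be the block diagonal matrix of the corresponding covariances. Hold $K_t$ fixed. Then $(\bar x_t-\xi_t,\nu_t)=Tu$, where $T$ is the linear map from prior error and noises to Kalman error and innovation. These last two are uncorrelated in the model, so $TUT^\top=\operatorname{diag}(\bar\Sigma_t,S_t)$. Now (6) gives (3).

For (4), apply (6) with $u=(z,\gamma)$, $U=\operatorname{diag}(\bar\Sigma_t,1/\rho_t)$ and $T=A[I\ \ \Delta_t]$. Omit the last component if $\rho_t=0$. ∎

**Proof of Lemma 3.** Let $G_i=V(\hat x_{im}^--\zeta^iAv,\Sigma_{im}^-)$, so that $G_0=G$. On the window ending at $t_i$, take $\xi_{im+j}=\zeta^iA^{j+1}v$ for $0\le j\le N$. This sequence obeys the dynamics, has zero output, and ends at $\zeta^ib$. By (3),
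$$V(\zeta^ir_i,\bar\Sigma_{t_i})+\rho_{t_i}\le G_i .$$
For $i<k$, condition (5) gives
$$\hat x_{(i+1)m}^--\zeta^{i+1}Av=A\big(\zeta^ir_i+(1-1/\theta_i)\Delta_{t_i}\big),\qquad|1-1/\theta_i|\le1 .$$
Thus $G_{i+1}\le G_i$ by (4), and so $V(\zeta^kr_k,\bar\Sigma_{t_k})\le G$. Also $Z\Delta_{t_i}=0$ for $i<k$, so (2) gives $\bar\Sigma_{t_k}\preceq\Gamma_k$. ∎

## Appendix B. Proofs of §4

**Proof of Theorem 1.** If $N\ge n-1$, then $\ker H=\ker A\subseteq\ker F$. So $Z=0$ is admissible and (C1) holds.

We first bound $\bar\Sigma_t$ uniformly in time and in the data. Under (C1) this follows from (2), because $\bar\Sigma_0,\dots,\bar\Sigma_N$ do not depend on the data. Under (C2), $F^\top MF\preceq\kappa M$ for some $\kappa<1$. Invariance makes $L=0$ feasible. This bounds $\Sigma_0,\dots,\Sigma_N$, and for $t\ge m$ it gives
$$\operatorname{tr}(M\Sigma_t)\le\kappa\operatorname{tr}(M\Sigma_{t-m})+\operatorname{tr}(MW(0)).$$
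Hence $\bar\Sigma_t\preceq\Sigma_t$ is bounded.

Now put
$$\bar V_t=V(\bar x_t-x_t,\bar\Sigma_t),\qquad E_t=\bar V_t+\rho_t,\qquad U_t=V\big(A(\hat x_t-x_t),\Sigma_{t+1}^-\big).$$
Since $x_t\in\mathcal X$, we have $|\hat x_t-x_t|_M\le|\bar x_t-x_t|_M$. With $\Sigma_{t+1}^-\succeq Q$, this gives constants $c_1,c_2>0$ such that
$$|\hat x_t-x_t|^2\le c_1\bar V_t,\qquad U_t\le c_2\bar V_t. \tag{7}$$
Choose $\epsilon>0$ with $\epsilon A\bar\Sigma_tA^\top\preceq Q$ for all $t$ and all data. Then
$$\Sigma_{t+1}^-\succeq A\big((1+\epsilon)\bar\Sigma_t+\Delta_t\Delta_t^\top/\rho_t\big)A^\top .$$
The argument for (4), followed by (7), yields
$$U_t\le\frac{\bar V_t}{1+\epsilon}+\rho_t\le E_t-\frac{\epsilon}{(1+\epsilon)c_2}\,U_t .$$
So $U_t\le\mu_0^2E_t$ for a constant $\mu_0<1$. Applying (3) to the true trajectory and using the triangle inequality,
$$\sqrt{E_{t+m}}\le\mu_0\sqrt{E_t}+c_3\sum_{i=t+1}^{t+m}\big(|w_{i-1}|+|\varsigma_i|\big).$$
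For $t\le N$, (3) bounds $\sqrt{E_t}$ linearly in the initial error and the noises. Iterating and using (7) finishes the proof. ∎

**Proof of Theorem 2.**

*Step 1: the vector $v$.* Take $0\ne u\in\ker O_{n-1}$. Then $CA^iu=0$ for $i\le n-2$ and $CA^{n-1}u\ne0$, so $u,Au,\dots,A^{n-1}u$ are linearly independent. In case (a) they span $\mathbb R^d$, so no left eigenvector annihilates $u$. In case (b), $u$ has nonzero components in at least $n\ge4$ eigenspaces.

In both cases there are left eigenvectors (rows) $\phi_1,\dots,\phi_4$, with eigenvalues $\lambda_1>\dots>\lambda_4>0$, none of which vanishes on $A^{-1}u\in\ker H$.

Also $\ker H\not\subseteq\ker HF$. Otherwise $\ker H$ would be $F$-invariant, and $CA^iu$ would vanish for all $i\ge0$. Avoiding five proper subspaces of $\ker H$ and rescaling the $\phi_i$, we obtain
$$v\in\ker H,\qquad\phi_iv=1,\qquad b=Fv,\qquad Hb\ne0 .$$

*Step 2: a supporting functional.* Fix $\tau_*\in(m,m+1)$. Choose a nonzero function $g(\tau)=\sum_{i=1}^4c_i\lambda_i^\tau$ that vanishes at $0$, $m$ and $\tau_*$. By Rolle's theorem, a nonzero sum of $j$ real exponentials has at most $j-1$ real zeros, counted with multiplicity. So these three zeros are simple, there are no others, and $c_1\ne0$. Take $c_1>0$ and put $f_0=\sum c_i\phi_i$. Then
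$$f_0v=f_0b=0,\qquad f_0A^jv=g(j)>0\quad\text{for integers }j\ge1,\ j\ne m. \tag{8}$$
Different values of $\tau_*$ give non-proportional $f_0$, and $A$ is invertible. We may therefore assume that some row of $C$ is not a multiple of $f_0A^N$.

*Step 3: the exceptional priors.* For $y\equiv0$ we have $\bar x_N=\Phi\hat x_0^-$, where $\Phi=A^N-K_NO_m$. In particular $\Phi Av=b$. Conditioning first on $x_0$ in the Gaussian model gives
$$\Phi=\Psi(I+\Sigma_0^-\Omega)^{-1},\qquad\Omega=O_m^\top\operatorname{cov}(Y_N\mid x_0)^{-1}O_m .$$
Here $\Psi$ is the value of $\Phi$ at $\Sigma_0^-=0$. It is a product of copies of $A$ and Kalman factors $(I+\Sigma C^\top R^{-1}C)^{-1}$ with $\Sigma\succeq0$, so it is invertible. Put $\psi=f_0\Psi\ne0$.

Suppose $f_0\Phi\in\mathbb Rf_0A^N$ for every $\Sigma_0^-\succ0$. Set $\Sigma_0^-=\tau\Sigma$ and differentiate at $\tau=0$. This gives $\psi\Sigma\Omega\in\mathbb Rf_0A^N$ for every $\Sigma\succ0$. The rows $\psi\Sigma$ span all rows, so the row space of $\Omega$ lies in $\mathbb Rf_0A^N$. That space contains the rows of $C$, contradicting Step 2.

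The entries of $\Phi$ are rational in $\Sigma_0^-$. Hence $f_0\Phi$ and $f_0A^N$ are linearly independent for almost every $\Sigma_0^-$. Fix such a prior, and choose $\eta$ with
$$f_0\Phi\eta=0,\qquad f_0A^N\eta=2. \tag{9}$$

*Step 4: the comparison gain.* Choose a row $l$ with $lHb=1$. Put
$$P=I-blH,\qquad L=(Fb-\zeta b)l,\qquad Z=F-LH=FP+\zeta blH,\qquad a=\zeta v-b .$$
Then $Zv=b$ and $Zb=\zeta b$, so $Za=0$. Let $\Gamma_k$ be as in Lemma 3.

Neither $PZ=PFP$ nor $PL=PFbl$ depends on $\zeta$. So $P\Gamma_kP^\top$ obeys an affine recursion that does not depend on $\zeta$. Since $f_0P=f_0$, there is $\kappa\ge1$, independent of $\zeta$, with
$$V(\eta,\Sigma_0^-)\,f_0\Gamma_kf_0^\top\le\kappa^{2k}\qquad(k\ge1). \tag{10}$$
The eigenvalues of $Z$ are $\zeta$ and those of $PF$ restricted to the range of $P$. Fix any $\zeta\ge8\kappa$ that exceeds the moduli of the latter. Then $\|Z^k\|=O(\zeta^k)$, and hence $\|\Gamma_k\|=O(\zeta^{2k})$.

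*Step 5: the cone and the weight.* The $\lambda_i^m$ are distinct, so there is $f_1\in\operatorname{span}\{\phi_i\}$ with $f_1b=-1$ and $f_1v=1/(2\zeta)$. For small $\epsilon>0$, put $f=f_0+\epsilon f_1$. Then $fb=-\epsilon$ and $fa=3\epsilon/2$. Define
$$\mathcal K=\{x:|\phi_ix|\le2\phi_1x,\ i=2,3,4\},\qquad\mathcal X=\{x\in\mathcal K:fA^jx\ge0\text{ for all }j\ge0\}.$$
Both cones are invariant. Write $f=\sum\tilde c_i\phi_i$. On $\mathcal K$,
$$fA^jx\ge\Big(\tilde c_1\lambda_1^j-2\sum_{i\ge2}|\tilde c_i|\lambda_i^j\Big)\phi_1x .$$
So there is $j_0$, the same for all small $\epsilon$, such that the constraints with $j>j_0$ are redundant. Thus $\mathcal X$ is polyhedral.

Define $M$ by $|x|_M^2=(fx)^2+|x-(fx/fa)\,a|^2$. Then $a$ is $M$-orthogonal to $\ker f$. If $fx<0$, the projection of $x$ onto $\{f\ge0\}$ is therefore $x-(fx/fa)\,a$.

Take $\hat x_0^-=Av+\epsilon\eta$. For small $\epsilon$ it lies in $\mathcal K$, because $\phi_iAv=\lambda_i$. For $j\le j_0$ with $j\ne N$, we have $fA^j\hat x_0^-\to g(j+1)>0$ as $\epsilon\to0$. By (9), $fA^N\hat x_0^-=\epsilon+O(\epsilon^2)$. Hence $\hat x_0^-\in\mathcal X$ for small $\epsilon$.

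*Step 6: induction.* We show that one sufficiently small $\epsilon$ gives (5) for all indices. Suppose (5) holds for $i<k$. Lemma 3 applies with $G=\epsilon^2V(\eta,\Sigma_0^-)$, and we obtain
$$|r_k|\le c\,\epsilon,\qquad|f_0r_k|\le\epsilon/8,$$
with $c$ independent of $k$ and $\epsilon$. For $k\ge1$ the second bound follows from (10). For $k=0$ it follows from $r_0=\epsilon\Phi\eta$ and (9).

For small $\epsilon$ we also have $|f_1r_k|\le1/8$, so
$$\theta_k:=-f(b+r_k)/fa\in[\tfrac12,\tfrac56].$$
The projection of $\bar x_{t_k}$ onto $\{f\ge0\}$ is then
$$\bar x_{t_k}+\theta_k\zeta^ka=\zeta^k\big((1-\theta_k)b+\theta_k\zeta v+r_k\big). \tag{11}$$

Consider the compact segment of points $(1-\theta)b+\theta\zeta v$ with $\theta\in[\frac12,\frac56]$. On it, $\phi_i$ takes the value $(1-\theta)\lambda_i^m+\theta\zeta$, so the segment lies in the interior of $\mathcal K$. For $1\le j\le j_0$, the functional $f_0A^j$ takes the value $(1-\theta)g(m+j)+\theta\zeta g(j)$, which is positive by (8).

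These finitely many strict inequalities do not involve $\epsilon$ or $k$. For small $\epsilon$, uniformly in $k$, the point (11) therefore lies in $\mathcal X$. Since $\mathcal X\subseteq\{f\ge0\}$, it equals $\hat x_{t_k}$. This proves (5) for $i=k$.

Finally, (11) gives $\phi_1\hat x_{t_k}\ge\zeta^{k+1}/4$ for small $\epsilon$ and all $k$. ∎

**Proof of Theorem 3.** We use Example 1 with $N=m-1$. The set $\mathcal X$ is invariant because $A^{2m+1}=0$. Besides $f(x)\ge-h$, its constraints are
$$\beta^2x^{m+i}-\beta x^i\ge-h,\qquad\beta^2x^i\ge-h\qquad(0\le i<m). \tag{12}$$
The cube $[-B,B]^d$ lies in its interior, and $|x_t^i|\le d$. This gives items 1 and 2. All readings except those of cell $2m$ lie in $[-B,B]$.

Put $u_t=\hat x_t^0$, with $u_t=0$ for $t<0$, and write $u^+=\max\{u,0\}$. We claim that $\Sigma_t$ is diagonal, that $\Delta_t$ is supported on cell 0, and that for some $\kappa_t\in[0,\sigma^2]$,
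$$|\bar x_t^i|\le B\quad(i\ne m,2m),\qquad\bar x_t^m=u_{t-m}, \tag{13}$$
$$-B-D\le\bar x_t^{2m}\le B+\sigma^2u_{t-2m}^++(1-\kappa_t)\varsigma_t^{2m}, \tag{14}$$
$$u_t=\max\{\bar x_t^0,\ \beta u_{t-m}-\beta^2\bar x_t^{2m}-h\}\ge-B. \tag{15}$$

Assume this at earlier times. The window then starts from a diagonal covariance, so its KF acts cell by cell. At each step it shifts the estimates and replaces each measured cell by a convex combination of prediction and reading. Predicted variances are at least 1, so the prediction has weight at most $\sigma^2$.

For $t\ge m$, trace the cells back through the window:

- Cells below $m$ originate inside the window, from zero and one reading of cell 0.
- Cell $m$ comes from $u_{t-m}$ and meets no sensor.
- Cell $m+i$, for $0<i<m$, comes from $\hat x_{t-m}^i\in[-B,B]$ and meets only readings in $[-B,B]$.
- Cell $2m$ comes from $u_{t-2m}\ge-B$, meets readings in $[-B,B]$, and finally meets $y_t^{2m}$.

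This proves (13) and (14). For $t<m$ the same bounds follow from the zero prior mean.

The $M$-projection onto $\{f\ge-h\}$ changes only cell 0, to the value in (15). It remains to check (12) at this point. The constraints with $i\ge1$ hold by (13), and $\beta^2u_t\ge-\beta^2B\ge-h$. If $u_t=\bar x_t^0$, then $\beta^2u_{t-m}-\beta u_t\ge-(\beta^2+\beta)B\ge-h$. Otherwise, using $\beta^2D=h+4\beta^2B$,
$$\beta^2u_{t-m}-\beta u_t=\beta(\beta^2\bar x_t^{2m}+h)\ge-5\beta^3B\ge-h .$$
So this point is $\hat x_t$. By Lemma 1, $\Sigma_t$ is diagonal, and the claim follows.

Fix a residue class of times modulo $m$. From (14) and (15),
$$u_t\ge\beta u_{t-m}-u_{t-2m}^+-3h .$$
If $u_{t-m}\ge\max\{3h,u_{t-2m}\}$, this gives $u_t\ge(\beta-2)u_{t-m}$. Once $u$ first reaches $3h$ in the class, it therefore grows by a factor of at least $\beta-2$ in every later window.

Suppose it never reaches $3h$. At each time of the class with $\varsigma_t^{2m}=-D$, (14) and (15) give
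$$u_t\ge\beta u_{t-m}+3\beta^2B-\beta^2\sigma^2(3h+D)\ge\beta u_{t-m}+2\beta^2B .$$
Almost surely, four consecutive times of the class have this noise value. After the first, $u\ge\beta^2B$. After the fourth, $u\ge\beta^5B>3h$, a contradiction.

This holds in all $m$ classes, and $\beta-2>\lambda^m$. So $\lambda^{-t}|\hat x_t-x_t|\to\infty$ almost surely. Fatou's lemma gives the mean square statement. ∎

**Proof of Theorem 4.** Put $P=I-aCA/(CAa)$ and $\mathcal R(z)=(zI-A)^{-1}$. For all $v$ and $\zeta$,
$$CA\mathcal R(z)(\zeta I-F)v=(\zeta-z^m)\,CA\mathcal R(z)v+\sum_{i=1}^mz^{m-i}CA^iv. \tag{16}$$

(i) Every $\Pi(x)-x$ is a multiple of $a$. Every matrix $(F-L_1H)P$ is admissible and annihilates $a$. So (C1) holds if $(FP,HP)$ is detectable.

If it is not, there is a complex $x\ne0$ with $FPx=\zeta x$, $HPx=0$ and $|\zeta|\ge1$. Then $v=Px$ is nonzero, $Hv=0$, and $(\zeta I-F)v=\gamma a$ for a scalar $\gamma$. If $\gamma=0$, then $CA^iv=0$ for all $i\ge1$. Observability would give $Av=0$, and hence $\zeta v=Fv=0$. So $\gamma\ne0$. Multiplying (16) by $\det(zI-A)$ now shows that $z^m-\zeta$ divides $p$, contrary to the hypothesis.

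(ii) We use Example 2, with $a$ the first unit vector. Here $CAx=3(x^1-x^n)$, and $A$ has characteristic polynomial $\chi(z)=(z-3)(z^{n-1}-1)$. The entries of $\mathcal R(z)a$ are $1/(z-3)$ and $z^{n-i}/\chi(z)$ for $2\le i\le n$. Hence
$$p(z)=3(z^{n-1}-2).$$
This is coprime to $\chi$, so the plant is observable with index $n$. If $z^m-\zeta$ divides $p$, then $e^{2\pi\mathrm i/m}$ is a ratio of roots of $p$, so $m$ divides $n-1$. The first assertion thus follows from (i).

Now let $m$ divide $n-1$, and put $\zeta=2^{m/(n-1)}\in(1,2]$. This is not an eigenvalue of $F$. Let $v=(\zeta I-F)^{-1}a$ and $b=Fv$, so that $a=\zeta v-b$. The $m$ roots of $z^m=\zeta$ are roots of $p$ and not of $\chi$. The last sum in (16) vanishes at all of them and has degree below $m$, so $Hv=0$. Also
$$a^\top b=3^m/(\zeta-3^m)<-1 .$$
Moreover $\Pi(b)\ne0$. Otherwise $b$, and hence $v\ne0$, would be multiples of $a$, contradicting $CAv=0$.

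The matrix $Z=(AP)^m$ agrees with $F$ on $\ker H$ and annihilates $a$. Write $Z=F-LH$. By the matrix determinant lemma,
$$\det(zI-AP)=z\,p(z)/3=z(z^{n-1}-2).$$
These roots are distinct, so $\|Z^k\|=O(\zeta^k)$.

Take
$$\Sigma_0^-=I+\tau(Aa)(Aa)^\top,\qquad\hat x_0^-=A\big(v-(a^\top v)a\big)\in\mathcal X .$$
In Lemma 3, $G\le(a^\top v)^2/\tau$ by (6). We also have $\Gamma_0\preceq\Sigma_N(L)$, and the right side does not depend on $\tau$, because $(A^N-LO_m)Aa=Za=0$. So $\|\Gamma_k\|=O(\zeta^{2k})$ uniformly in $\tau$.

Fix $\tau$ so large that the conclusion of Lemma 3 implies $|r_k|\le\frac12\min\{1,|\Pi(b)|\}$ for every $k$. If (5) holds for $i<k$, then $\Delta_{t_k}=\theta_k\zeta^ka$ with $\theta_k=-a^\top(b+r_k)\ge\frac12$. By induction, (5) holds for all indices. Since $\Pi$ is nonexpansive,
$$|\hat x_{t_k}|=\zeta^k|\Pi(b+r_k)|\ge\tfrac12\zeta^k|\Pi(b)| .\qquad∎$$

## References

[1] P. K. Mishra, G. Chowdhary and P. G. Mehta, "Minimum variance constrained estimator," arXiv:2101.05941, 2021.

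[2] C. V. Rao, J. B. Rawlings and J. H. Lee, "Constrained linear state estimation—a moving horizon approach," *Automatica*, vol. 37, 2001.

[3] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," arXiv:2202.12744, 2022.

[4] M. Gharbi, B. Gharesifard and C. Ebenbauer, "Anytime proximity moving horizon estimation: Stability and regret," arXiv:2006.14303, 2020.

[5] N. Gupta and R. Hauser, "Kalman filtering with equality and inequality state constraints," arXiv:0709.2791, 2007.

[6] B. O. S. Teixeira et al., "Gain-constrained Kalman filtering for linear and nonlinear systems," *IEEE Transactions on Signal Processing*, vol. 56, no. 9, pp. 4113–4123, 2008.

[7] P. K. Kitanidis, "Unbiased minimum-variance linear state estimation," *Automatica*, vol. 23, 1987.

[8] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra and its Applications*, vol. 50, 1983.

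[9] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*, Prentice-Hall, 1984.
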